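# Segment Width: Tractability and the Limits of Local Consistency in MUSE CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiply segmented constraint satisfaction problem (MUSE CSP) packs many binary CSPs into one directed acyclic graph (DAG), one for each path or *segment*, and asks for a solution to any of them. We define its *segment width* as the largest treewidth of the constraint graph of a single segment, with consecutive nodes counted as adjacent. For an instance with $n$ nodes, $l$ labels, segments of at most $m$ nodes, and segment width $k$, we count the solutions in $f(k)\,m^2(nl)^{k+1}$ arithmetic operations. The segments need not share a decomposition. A converse holds for recursively enumerable structural classes in which every DAG edge may carry a constraint. Unless FPT = W[1], bounded segment width is necessary for counting solutions in polynomial time, and also for deciding satisfiability if no segment contains another. In contrast with ordinary CSP, local consistency does not achieve this tractability. For every $K$ we construct an unsatisfiable instance of segment width at most three, with at most three labels per node, that MUSE $K$-consistency does not refute. With growing domains, these instances also require superpolynomially many nogoods to refute.

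## 1. Introduction

This paper asks when exponentially many CSPs that share variables can be solved together in polynomial time, and whether constraint propagation can do it. We first recall the answer for a single CSP and then turn to MUSE CSP.

### 1.1 Tractable Structure in a Single CSP

A binary CSP has a constraint graph, whose nodes are the variables and whose arcs are the constrained pairs. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a nonempty subtree. Its width is the largest bag size minus one, and the least possible width is the *treewidth*. Every clique lies in some bag. Hence gluing graphs of treewidth at most $k$ along cliques preserves that bound.

A CSP of treewidth $k$ with $l$ labels can be solved with tables of size $l^{k+1}$ (Dechter & Pearl, 1989; Freuder, 1990). If it is unsatisfiable, enforcing strong $(k+1)$-consistency refutes it (Dalmau, Kolaitis, & Vardi, 2002). Unless FPT = W[1], no recursively enumerable class of constraint graphs of unbounded treewidth is tractable (Grohe, Schwentick, & Segoufin, 2001; Grohe, 2007). Thus local consistency accounts for all such tractable classes (see also Atserias, Bulatov, & Dalmau, 2007).

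### 1.2 MUSE CSP and Segment Width

Helzerman and Harper (1996) introduced MUSE CSP for tasks such as parsing the word graph of a speech recognizer, where the set of variables is itself uncertain. We use their DAG representation and assume that the unary constraints have already been applied.

**Definition 1** (MUSE CSP) *A* skeleton *consists of a set $N$ of $n$ nodes, an acyclic set $G$ of directed edges, designated* first *and* last *nodes, and a set $E$ of unordered node pairs called* arcs. *A* segment *is the node set of a directed path from a first node to a last node. The largest size of a segment is $m$.*

*An* instance *adds a domain $L_i$ of at most $l$ labels for each node $i$, possibly empty, and a binary constraint for each arc. A* solution *is a segment $\sigma$ with an assignment of labels to its nodes that satisfies every arc inside $\sigma$.*

**Definition 2** (Segment Width) *The graph $\Gamma_\sigma$ has vertex set $\sigma$. Two nodes are adjacent in it if they form an arc or are consecutive on the path. The* segment width *is the largest treewidth of any $\Gamma_\sigma$.*

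Helzerman and Harper defined arc and path consistency for MUSE CSP, gave polynomial algorithms for both, and left the remaining work to backtracking. Their conditions extend to all levels. Call an assignment to a subset of a segment a *partial solution* if it violates no constraint.

**Definition 3** (MUSE $K$-Consistency) *A nonempty family $\mathcal F$ of partial solutions, each with at most $K$ nodes, is* MUSE $K$-consistent *if:*

1. *$\mathcal F$ is closed under restriction.*
2. *For every $\alpha\in\mathcal F$ with fewer than $K$ nodes, some segment $\sigma$ contains the nodes of $\alpha$ and is such that every other node $j\in\sigma$ has a label $b$ with $\alpha\cup\{(j,b)\}\in\mathcal F$.*

*MUSE $K$-consistency* refutes *an instance if no such family exists.*

Level two is MUSE arc consistency, and level three adds MUSE path consistency. For a single segment, the definition gives strong $K$-consistency.

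Section 3 shows that instances of bounded segment width are solvable in polynomial time. Section 4 proves a converse, assuming FPT ≠ W[1], for recursively enumerable classes in which every DAG edge is an arc. It covers counting and optimization, and it covers satisfiability when no segment contains another. Under these conditions, a class of MUSE CSPs is tractable exactly when its individual segments are. Section 5 shows that no fixed level of consistency suffices at segment width three, although level four decides each segment taken separately.

## 2. MUSE CSPs of Small Segment Width

### 2.1 Paths Avoiding Forbidden Pairs

With one label per node, MUSE CSP is the problem of finding a path that contains no forbidden pair of nodes. This is NP-complete in DAGs (Gabow, Maheshwari, & Osterweil, 1976), even when the pairs are disjoint (see Kováč, 2013). The arcs then form a matching, which shows why Definition 2 must include consecutive nodes.

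Several tractable cases are known. The closest to our work is due to Kolman and Pangrác (2009), who require that no path contain two crossing pairs. Every $\Gamma_\sigma$ is then outerplanar, so the segment width is at most two. They and Kováč (2013) also treat the case in which every two pairs cross, where the width is at most three. Bodlaender, Jansen, and Kratsch (2013) bound the treewidth of the union of all edges and pairs, which bounds the segment width as well. Theorem 1 gives polynomial algorithms for all of these cases, with arbitrary domains. The cases solved through matching (Yinnone, 1997) and 2-SAT (German, 2026) are of a different kind.

### 2.2 Two Further Examples

Let the nodes be all intervals of a discrete signal, so that the segments are all ways of cutting it into pieces. Put an arc between two disjoint intervals whenever the gap between them is shorter than both. If two arcs $\{i,j\}$ and $\{i',j'\}$ of a segment crossed, in the order $i,i',j,j'$, we would have both $|i'|<|j|$ and $|j|<|i'|$. So the segment width is at most two, although the DAG contains arbitrarily large complete bipartite graphs.

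Next, take an ordinary binary CSP with ordered variables. Make a node for each variable-value pair, join the nodes of consecutive variables by edges, and put arcs on the forbidden pairs. Theorem 1 solves the CSP in polynomial time provided that, for every complete assignment, the *violated* constraints and the path through the variables form a graph of bounded treewidth.

## 3. The MUSE CSP Summation Algorithm

A dynamic program that splits a segment must ensure that no arc joins the two sides, yet it remembers only a few nodes of each. Our algorithm, MUSE-SUM, avoids this test. It expands the constraints into a signed sum in which arcs may be ignored, and then adds up every term exactly once.

The expansion goes back to Whitney (1932), and similar expansions are standard in subgraph counting (Curticapean, Dell, & Marx, 2017). To avoid repeating terms, we make the recursion of Arnborg, Corneil, and Proskurowski (1987) unambiguous with logical types, in the manner of Courcelle (1990). Bojańczyk and Pilipczuk (2016) solve the harder problem of defining tree decompositions in logic when no vertex order is available.

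### 3.1 Summing over Patterns

Let $\Omega$ be the set of pairs $(i,a)$ with $a\in L_i$. We allow weights from any commutative ring: a weight $w_1(\omega)$ for each $\omega\in\Omega$, and a weight $w_2(\omega,\omega')$ whenever the two nodes form an arc. Let $Z$ be the sum, over all labeled segments, of the product of the weights of their nodes and arcs. If $w_1=1$ and $w_2$ is the indicator of the constraints, then $Z$ counts the solutions. Figure 1 defines the factors we use.

| Notation | Meaning, for $\omega=(i,a)$ and $\omega'=(j,b)$ |
|---|---|
| $A(\omega,\omega')$ | 1 if $(i,j)\in G$, and 0 otherwise. |
| $B(\omega,\omega')$ | $w_2(\omega,\omega')-1$ if $\{i,j\}\in E$, and 0 otherwise. |
| $\mathrm{First}(\omega)$ | 1 if $i$ is a first node, and 0 otherwise. |
| $\mathrm{Last}(\omega)$ | 1 if $i$ is a last node, and 0 otherwise. |

Figure 1: Notation for MUSE-SUM.

A *pattern* $Q$ is an ordered set $\{1,\dots,p\}$, with $p\ge1$, together with a set of pairs called *chords*. The edges of its graph are the chords and the consecutive pairs. Define

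$$\mathrm{val}(Q)=\sum_{\varphi:\{1,\dots,p\}\to\Omega}\mathrm{First}(\varphi_1)\,\mathrm{Last}(\varphi_p)\prod_{t\le p} w_1(\varphi_t)\prod_{t<p}A(\varphi_t,\varphi_{t+1})\prod_{\text{chords } s<t}B(\varphi_s,\varphi_t).$$

For $k\ge1$, let $Z_k$ be the sum of $\mathrm{val}(Q)$ over all patterns with at most $m$ vertices and treewidth at most $k$.

**Lemma 1** *If the segment width is at most $k$, then $Z=Z_k$.*

**Proof:** Write each arc weight in $Z$ as $1+B$ and multiply out. This gives one term for each labeled segment and each subset of its arcs. Numbering the segment in path order turns such a term into a pair $(Q,\varphi)$.

Conversely, consider a pair $(Q,\varphi)$ with a nonzero term. It traces a directed walk from a first node to a last node. The walk is a path because $G$ is acyclic, so its nodes form a segment $\sigma$. Every chord lies on an arc, since $B$ vanishes elsewhere. Thus the pair arises from exactly one term of the expansion. The graph of $Q$ is a subgraph of $\Gamma_\sigma$, so its treewidth is at most $k$. □

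### 3.2 Fragments and Rules

**Definition 4** (Fragment) *A* fragment *$X$ is a finite ordered set, partitioned into a* boundary *$W$ and a nonempty* interior *$U$, together with a set of chords, each having an end in $U$. A* step *is a consecutive pair with an end in $U$. In the graph of chords and steps, $U$ must be connected, and every vertex of $W$ must have a neighbor in $U$. Isomorphic fragments are identified.*

Patterns are the fragments with empty boundary. For $\psi:W\to\Omega$, define $\mathrm{val}(X,\psi)$ as a sum over all extensions of $\psi$ to $U$. Each term has a factor $w_1$ for each interior vertex, $A$ for each step, and $B$ for each chord. It also has a factor First at the least vertex if that vertex is interior, and Last at the greatest vertex if that vertex is interior.

To *split* $X$ at $v\in U$, let $U_1,\dots,U_r$ be the components of $U-v$, ordered by their least elements. Let $W_i$ be the set of neighbors of $U_i$ outside $U_i$. The *piece* $X_i$ has interior $U_i$, boundary $W_i$, and the chords that meet $U_i$. The predecessor and successor of a vertex of $U_i$ both belong to $X_i$ when they exist. So the steps of $X_i$ are exactly the steps of $X$ that meet $U_i$.

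Call $X$ *good* if its graph has treewidth at most $k$ after $W$ is made a clique. Call $v\in U$ a *pivot* if this holds after $W+v$ is made a clique.

**Lemma 2** *A fragment is good if and only if it has a pivot. A vertex $v\in U$ is a pivot if and only if $|W|\le k$ and all pieces of the split at $v$ are good.*

**Proof:**

1. A fragment with a pivot is clearly good. Suppose $X$ is good, and root a decomposition of width at most $k$ at a bag containing $W$. The bags meeting $U$ form a subtree. Each vertex of $W$ occurs both in that subtree and in the root, so it occurs in the top bag of the subtree. Any vertex of $U$ in this bag is a pivot.

2. Suppose $v$ is a pivot. The clique $W+v$ has at most $k+1$ vertices and contains every $W_i$, so the pieces are good. For the converse, glue the pieces to the clique $W+v$ along the cliques $W_i$. □

We next reverse a split. Its *frame* records the ordered set $T=W+v$, the element $v$, the set $D\subseteq W$ of vertices joined to $v$ by a chord, and the sets $W_1,\dots,W_r\subseteq T$, each of which contains $v$.

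The *slots* of an ordered set are the places before its first element, between consecutive elements, and after its last element. A fragment *occupies* those slots of its boundary that contain interior vertices. Fragments $X_1,\dots,X_r$, with their boundaries identified in order with $W_1,\dots,W_r$, *fit* a frame if:

- every slot of $W_i$ occupied by $X_i$ is a slot of $T$;
- no slot is occupied twice, and the $X_i$ are listed by their first occupied slots;
- every vertex of $W$ lies in $D$, lies in some $W_i$, or is next to $v$ in $T$ across an unoccupied slot.

The pieces of a split fit its frame, because the vertices in one slot of $T$ are connected by steps and so lie in a single $U_i$. Conversely, given fragments that fit, insert their interiors into the slots of $T$ and add the chords from $v$ to $D$. The result is a fragment $X$ with boundary $W$. Its steps are those of the $X_i$, together with those joining $v$ to its neighbors in $T$ across unoccupied slots. Splitting $X$ at $v$ recovers the given data. Thus splitting and gluing are inverse operations, and $r\le|T|+1$.

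Each factor in the value of $X$ belongs either to exactly one piece or to $v$. Therefore

$$\mathrm{val}(X,\psi)=\sum_{\substack{\varphi:T\to\Omega\\ \varphi|W=\psi}}\mathrm{Local}(\varphi)\prod_{i=1}^r\mathrm{val}(X_i,\varphi|W_i).\tag{1}$$

Here $\mathrm{Local}(\varphi)$ is the product of $w_1(\varphi_v)$, the factors of the chords and steps between $v$ and $W$, and any factor First or Last at $v$. It depends only on the frame and the occupied slots.

We will always split at the least pivot, and we need to recognize that choice from finite information about the pieces. Regard a fragment as a logical structure with its order, its chord relation, and a constant for each boundary vertex. The graphs of treewidth at most $k$ are characterized by a finite, computable list of excluded minors (Robertson & Seymour, 1990; Lagergren, 1998). Containment of a fixed minor can be expressed in monadic second-order logic (MSO) by quantifying over its branch sets.

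Hence, for each boundary size up to $k$, some MSO formula says that $v$ is the least pivot. Let $q\ge1$ bound the quantifier ranks of these formulas. The *type* of a structure is the set of MSO sentences of rank at most $q$ that it satisfies. There are finitely many types for each boundary size, and the type of a fragment determines its occupied slots.

**Lemma 3** *For frames with $|T|\le k+1$, the frame and the types of $X_1,\dots,X_r$ determine whether these fragments fit. If they fit, the same data determine the type of the glued fragment and whether $v$ is its least pivot.*

**Proof:** Fitting depends only on the occupied slots. The rest is the usual composition argument (Makowsky, 2004). Two structures have the same type exactly when the second player wins their $q$-round MSO Ehrenfeucht game. Given two lists of pieces with equal types, that player follows a winning strategy within each piece and matches $T$ identically.

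Matched interior vertices lie in the same slot. This determines their order relative to all vertices outside their piece, and they have no chords to such vertices. The combined strategy therefore wins on the glued fragments, even with $v$ as an extra constant. □

A *rule* consists of a frame with $|T|\le k+1$ and types $\tau_1,\dots,\tau_r,\tau$. We require that some good fragments of types $\tau_1,\dots,\tau_r$ fit the frame and glue to a fragment of type $\tau$ whose least pivot is $v$.

The finite set of rules can be computed from $k$. Keep one representative of each type found so far, and try all frames on these representatives, starting with $r=0$. Test each result by exhaustive evaluation, keep it if $v$ is its least pivot, and stop when no new type appears. By Lemmas 2 and 3 and induction on the interior size, the type of every good fragment is found.

### 3.3 MUSE-SUM

The algorithm appears in Figure 2. Its table is indexed by a type $\tau$, an interior size $s$, and a boundary assignment $\psi$. In line 5 every $s_i$ is positive. For $r=0$, that line gives 1 if $s=1$ and 0 otherwise.

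```
1.  Set every Sum[τ, s, ψ] to 0;
2.  for s := 1 to m do
3.    for each rule, with frame (T, v, D, W1, ..., Wr)
                     and types τ1, ..., τr, τ do
4.      for each φ : T → Ω do {
5.        c := sum, over s1 + ... + sr = s − 1, of
                 Sum[τ1, s1, φ|W1] × ... × Sum[τr, sr, φ|Wr];
6.        Add Local(φ) × c to Sum[τ, s, φ|(T − v)]; }
7.  return the total of all entries with empty boundary;
```

Figure 2: The algorithm MUSE-SUM.

### 3.4 The Running Time of MUSE-SUM

The number of rules depends only on $k$, and line 4 has at most $(nl)^{k+1}$ choices. Line 5 computes one coefficient of a product of at most $k+2$ power series. If the partial products are stored, all $m$ coefficients cost $O(km^2)$ operations. The total is $f(k)\,m^2(nl)^{k+1}$ ring operations for a computable function $f$.

When counting solutions, each entry is a sum of at most $2^{O((m+k)^2)}(nl)^m$ terms from $\{-1,0,1\}$. All integers therefore have polynomial length.

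### 3.5 The Correctness of MUSE-SUM

**Theorem 1** *For every weighted MUSE CSP and every $k\ge1$, MUSE-SUM computes $Z_k$ in $f(k)\,m^2(nl)^{k+1}$ ring operations. If the segment width is at most $k$, the result is $Z$.*

**Proof:** We show that $\mathrm{Sum}[\tau,s,\psi]$ is the total of $\mathrm{val}(X,\psi)$ over the good fragments $X$ of type $\tau$ with $s$ interior vertices. Assume this for all smaller sizes.

1. Each such $X$ has a least pivot. By Lemma 2, splitting there gives a rule and a list of good pieces whose interior sizes total $s-1$.

2. Conversely, take a rule with resulting type $\tau$ and any good pieces of its prescribed types whose sizes total $s-1$. By Lemma 3, they glue to a fragment of type $\tau$ with least pivot $v$. This fragment is good.

The two operations are inverse. Summing equation (1) over this bijection gives exactly lines 3–6. The good fragments with empty boundary are the patterns of treewidth at most $k$, so line 7 returns $Z_k$. Lemma 1 completes the proof. □

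### 3.6 Extracting Solutions and Testing the Width

**Corollary 1** *Fix $k\ge1$. Whether a skeleton has segment width at most $k$ can be tested in polynomial time. For instances of width at most $k$, one can find in polynomial time a solution if one exists, the set of labels that occur in solutions, and a solution of maximum total score. Scores are nonnegative integers, written in unary, on labels and on the label pairs of arcs.*

**Proof:**

1. Give each node one label and put $w_1=1$ and $w_2=2$. Then $Z_k$ counts the pairs of a segment and a subset of its arcs that, together with the path, has treewidth at most $k$. If the width is at most $k$, then $Z_k=Z_{k+1}$. Otherwise, delete the arcs of a segment of larger treewidth one at a time. Each deletion lowers the treewidth by at most one, so some subset has treewidth exactly $k+1$. Hence $Z_k<Z_{k+1}$.

2. A label occurs in a solution exactly when deleting it lowers the count. To find a solution, delete labels for as long as the count can be kept positive. The remaining labels form a solution.

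3. For scores, work in $\mathbb Z[t]$. Give an admissible label or pair of score $s$ the weight $t^s$, and a forbidden pair the weight 0. The degree of $Z$ is the best score. Delete labels for as long as that score can be preserved. □

One may wish to count grammatical sentences rather than parses, that is, segments rather than solutions. The same method extends Courcelle's theorem to all segments at once.

**Corollary 2** *Fix $k\ge1$, a finite set of colors, and an MSO sentence $\theta$ about ordered graphs with colored vertices and edges. Given a skeleton of segment width at most $k$ with colored nodes and arcs, the segments satisfying $\theta$ can be counted in $O(m^2n^{k+1})$ arithmetic operations.*

**Proof:** Use one label per node. Color the vertices of the patterns, and let each chord be either solid with a color, or dashed. The factor of a vertex or solid chord is 1 on a node or arc of its color and 0 elsewhere. The factor of a dashed chord is $-1$ on an arc and 0 elsewhere.

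Let frames record the color of $v$ and the kinds of its chords, and let $q$ also bound the rank of $\theta$. Lemmas 2 and 3 and the proof of Theorem 1 are unchanged. In line 7, keep only the types that satisfy $\theta$ when dashed chords are ignored.

Now fix a segment and the set of its arcs covered by solid chords. The sum over all choices of dashed chords is $\sum_F(-1)^{|F|}$, where $F$ ranges over the subsets of the remaining arcs. This is 1 if no arc remains and 0 otherwise. □

For fixed $l$, domains and constraints can serve as colors, and satisfiability is an MSO property. So for fixed $k$ and $l$ we can count the satisfiable segments in polynomial time, and decide whether all segments are satisfiable.

## 4. The Tractable Classes of Skeletons

Call a skeleton *linked* if every edge of $G$ is also an arc. This only permits adjacent nodes to be constrained, since the constraint on an arc may be trivial. Call a skeleton *irredundant* if no segment contains another. Layered lattices are irredundant, as are DAGs whose segments partition a fixed signal.

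**Theorem 2** *Assume FPT ≠ W[1]. Let $\mathcal C$ be a recursively enumerable class of linked skeletons, and allow arbitrary finite domains and constraints. The following are equivalent.*

*(a) $\mathcal C$ has bounded segment width.*

*(b) Ordinary CSPs on the graphs $\Gamma_\sigma$ arising in $\mathcal C$ can be decided in polynomial time.*

*(c) The solutions of MUSE CSPs over $\mathcal C$ can be counted in polynomial time.*

*(d) A solution of maximum score, for scores in unary, can be found in polynomial time.*

*If all members of $\mathcal C$ are irredundant, these are also equivalent to:*

*(e) Satisfiability of MUSE CSPs over $\mathcal C$ can be decided in polynomial time.*

**Proof:** Statement (a) implies the others by Section 1.1, Theorem 1, and Corollary 1.

For the converse we use the following result (Grohe et al., 2001; Grohe, 2007). Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. Unless FPT = W[1], there is no computable $g$ such that binary CSPs with constraint graph $H\in\mathcal H$ can be decided in time $g(H)$ times a polynomial.

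Suppose (a) fails, and let $\mathcal H$ consist of the graphs $\Gamma_\sigma$ arising in $\mathcal C$. Then (b) fails at once. Given a CSP on $H\in\mathcal H$, enumerate $\mathcal C$ until a skeleton with a segment $\sigma$ satisfying $\Gamma_\sigma\cong H$ appears. The time this takes depends only on $H$.

Every edge of $\Gamma_\sigma$ is an arc, because the skeleton is linked. Copy the CSP onto $\sigma$ and give all other nodes empty domains. Each of the remaining statements now decides the CSP within the excluded time bound.

1. Under (c), let $z(S)$ count the solutions after all domains outside $S$ are emptied. The CSP has $\sum_{S\subseteq\sigma}(-1)^{|\sigma|-|S|}z(S)$ solutions.
2. Under (d), give every label score 1 and every pair score 0. The CSP is satisfiable exactly when some solution has score $|\sigma|$.
3. Under (e), irredundancy leaves $\sigma$ as the only usable segment. □

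The exponent of $n$ in Theorem 1 must grow with $k$, even when $l=1$. To find a $k$-clique in a graph, make $k$ layers of copies of its vertices, join consecutive layers completely, and forbid pairs from different layers that represent equal or nonadjacent vertices. The segment width is less than $k$. An algorithm running in time $g(k)\,n^{o(k)}$ would therefore contradict the exponential time hypothesis (Chen, Huang, Kanj, & Xia, 2006).

## 5. The Limits of MUSE Consistency

At segment width one, MUSE arc consistency decides satisfiability. Only consecutive nodes of a segment are constrained, so following supports forward and backward from a surviving label produces a solution. At width three, no fixed level is enough.

**Theorem 3** *For every $K\ge2$ there is an unsatisfiable MUSE CSP that MUSE $K$-consistency does not refute. It has segment width at most three, at most three labels per node, and $2^{O(K^2)}$ nodes. Its skeleton is linked and irredundant.*

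The proof moves a single violated constraint away from the nodes under inspection, as in the usual cops-and-robber arguments (Seymour & Thomas, 1993; Atserias et al., 2007). Those arguments need a graph of large treewidth. Here the violation escapes by changing the segment. Marx (2011) studied a related gap for hypergraphs, between choosing one decomposition and choosing a decomposition for each case.

### 5.1 The Instances

The signal consists of the points $1,\dots,M$, where $M=2^{O(K^2)}$ is fixed in Section 5.3. For each *level* $h\in\{1,\dots,2K^2\}$, put $u=9^h$. Every multiple $c$ of $6u$ gives two *bridges*:

| Direction | Pier | Target |
|---|---|---|
| rightward | the interval $[c-8u,\ c]$ | the point $c+7u$ |
| leftward | the interval $[c,\ c+8u]$ | the point $c-7u$ |

The *gap* of a bridge is the set of points strictly between its pier and its target. Its *extent* is the union of pier, gap, and target, an interval of length $15u$. We keep the bridges whose extents lie in $[2,M-1]$.

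A target of level $h$ equals $9^h$ times a number congruent to $\pm1$ modulo 6, where the sign gives the direction. Hence distinct bridges have distinct targets.

The nodes are the single points and the piers, so there are at most $2M$ nodes. An edge leads from each node to every node that begins immediately after it. The first node is $\{1\}$ and the last is $\{M\}$. The segments are thus the partitions of the signal into points and piers.

A label is a pair of bits, an entry bit followed by an exit bit. The constraints are as follows.

- A point has the labels 00, 01, and 11, except that point 1 has only 11 and point $M$ has only 00. A pier has only the label 10.
- Along each edge, the exit bit equals the next entry bit.
- Each pier has a *bridge arc* to every node containing its target. This arc is satisfied only if that node is the target point itself and has the label 01.

If several constraints apply to one pair, we take their conjunction.

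In a solution, the bit would begin at 1 and end at 0, so the label 10 would occur once more often than 01. But every 10 is on a pier and requires a 01 at that pier's own target. So the instance is unsatisfiable.

### 5.2 The Segment Width of the Instances

**Lemma 4** *Every $\Gamma_\sigma$ has treewidth at most three.*

**Proof:** Fix $\sigma$. Call one of its nodes *$h$-clean* if it does not lie strictly between the ends of a bridge arc of $\sigma$ of level at most $h$. All nodes are 0-clean. A pier of level $h$ is $h$-clean, because it is longer than every gap of level at most $h$.

Every point is within distance $8\cdot9^h$ of an $h$-clean node. This is clear for $h=0$. For larger $h$, take an $(h-1)$-clean node within distance $8\cdot9^{h-1}$. If it is not $h$-clean, it lies in a gap of level $h$, and the corresponding pier is at most $7\cdot9^h$ further away.

An *$h$-block* is the part of $\sigma$ from one $h$-clean node to the next, both included. Its interior nodes together contain at most one odd multiple of $9^{h+1}$. Indeed, two such points are at least $18\cdot9^h$ apart, so some point between them belongs to an $h$-clean node. If an interior node contains such a multiple, call it the *marked* node of the block.

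Consider the graph on an $h$-block formed by its consecutive pairs and its bridge arcs of level at most $h$. We show that it has a decomposition of width at most three in which one bag contains both ends of the block and the marked node, if there is one.

**Base case:** A 0-block is a single edge.

**Induction step:** Let the block run from $x$ to $y$, and write $z$ for its marked node if it exists. Its $(h-1)$-clean nodes $x=c_0,\dots,c_p=y$ divide it into $(h-1)$-blocks. Write $z_j$ for the marked node between $c_j$ and $c_{j+1}$, if it exists.

Only $x$ and $y$ can be piers of level $h$. So the block has at most two arcs of level $h$, say $\{x,x'\}$ and $\{y,y'\}$. The nodes $x'$, $y'$, and $z$, where they exist, are determined by distinct odd multiples of $9^h$. Each is therefore some $c_j$ or some $z_j$, and no $z_j$ plays two of these roles. There are two cases.

(a) *The node $z$ is absent or is some $c_j$.* Form a path of bags $\{x,y,c_j,c_{j+1}\}$ for $0\le j<p$. If $z_j$ exists, attach to the $j$th bag the bag $\{c_j,c_{j+1},z_j\}$, adding $x$ if $z_j=x'$ and $y$ if $z_j=y'$. Attach the inductive decomposition of each smaller block at a bag containing its ends and its marked node.

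(b) *We have $z=z_i$.* The order $x<y'<z<x'<y$ is impossible. To see this, put $u=9^h$, let pier $x$ end at $c$, and let pier $y$ begin at $c'$. That order gives $c<c'-7u<c+7u$, so $c'=c+12u$. The targets are then $c+5u$ and $c+7u$. No odd multiple of $u$ lies strictly between them, yet $z$ contains one.

By symmetry, we may therefore assume that $x'$ is absent, equals $y$, or is at most $c_i$. Form a path of bags as follows: first $\{x,y,c_j,c_{j+1}\}$ for $j<i$, then $\{x,y,c_i,z\}$, then $\{y,c_i,z,c_{i+1}\}$, and finally $\{y,c_j,c_{j+1}\}$ for $j>i$. Attach the $i$th smaller block at $\{y,c_i,z,c_{i+1}\}$, and the others as in (a).

In both cases all edges are covered, and the bags containing any node are connected. For $h=2K^2$, every edge of $\Gamma_\sigma$ lies in an $h$-block. Consecutive blocks share one node, so their decompositions can be joined. □

### 5.3 A Consistent Family

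Put $\Lambda=40\cdot9^{2K^2}$, so that every extent has fewer than $\Lambda/2$ points. A *room* of rank 0 is an interval of $2\Lambda$ points. Its *center* is the place between its two middle points. A room of rank $i+1$ consists of two rooms of rank $i$, with margins of $\Lambda$ points before, between, and after them. The whole signal is one room of rank $K$. This fixes $M=O(2^K\Lambda)$.

A *configuration* consists of a room $R_0$ of rank 0 and a set $\mathcal B$ of bridges. No extent of $\mathcal B$ may meet $R_0$. Any two of these extents must be disjoint, or one must lie in the gap of the other bridge.

The configuration defines a labeled segment $\beta$, which uses the piers of $\mathcal B$ and single points elsewhere. The bit starts at 1. It flips inside each pier and target of $\mathcal B$, and also on crossing the center of $R_0$. As the last condition on a configuration, we require every pier to receive the label 10.

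Each gap contains an even number of flips, so every target of $\mathcal B$ receives 01. The total number of flips is odd, so point $M$ receives 00. Thus $\beta$ violates only the constraint across the center of $R_0$.

Let $R_0\subset R_1\subset\dots\subset R_K$ be the rooms containing $R_0$. The configuration is *safe* for an assignment $\alpha$ if:

- (S1) $\alpha$ is a restriction of $\beta$;
- (S2) for every $i$, at most $i$ nodes of $\alpha$ meet $R_i$;
- (S3) for every $i$, each bridge of $\mathcal B$ whose extent meets $R_i$ has level at most $2Ki$.

**Lemma 5** *Suppose a configuration is safe for $\alpha$, and $\alpha$ has fewer than $K$ nodes. Extend $\alpha$ to $\alpha'$ by any labeled node of $\beta$. Then some configuration is safe for $\alpha'$.*

**Proof:** If $\alpha'$ satisfies (S2), keep the configuration. Otherwise, let $i$ be the largest rank at which (S2) fails. Then $i<K$, exactly $i+1$ nodes of $\alpha'$ meet $R_i$, and no other node of $\alpha'$ meets $R_{i+1}$. Call these $i+1$ nodes *near* and the others *far*.

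Let $R_i'$ be the other room of rank $i$ in $R_{i+1}$, and choose a room $R_0'\subseteq R_i'$ of rank 0. We move the violation to $R_0'$ in four steps.

1. *Remove unused bridges.* Delete every bridge whose extent contains no node of $\alpha'$, and replace its pier by points. All bridges in its gap are deleted as well. Labels change only inside the deleted extents, so the nodes of $\alpha'$ and the retained piers keep their labels.

2. *Group the near nodes.* For each near node $j$, choose a point $p_j\in j\cap R_i$. By (S3), the interval of radius $15\cdot9^{2Ki}$ around $p_j$ contains $j$ and every retained extent that contains $j$. Call these intervals *groups*, and put $u=9^{2Ki+2}$. Each group has length less than $u$.

   While two groups overlap or lie within distance $30u$, replace them by the smallest interval containing both, and multiply $u$ by 81. The lengths remain less than $u$. There are at most $K-1$ mergers. At the end, $u=9^h$ with $h\le2K(i+1)$, and the groups are more than $30u$ apart.

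   The *content* of a group consists of its near nodes and the retained extents containing them. Each content lies on one side of the old center. Indeed, a group that straddles the center lies inside $R_0$. No extent meets $R_0$, and at most one node of $\alpha'$ does, so the content of that group is a single point.

3. *Add bridges.* Move the central flip from $R_0$ to $R_0'$. For each group whose content lies between the two centers, add a bridge of level $h$ whose gap contains the group. Choose it rightward if $R_0'$ is to the right of $R_0$, and leftward otherwise. Such a bridge exists because the gaps in either direction are open intervals of length $7u$ that recur with period $6u$.

4. *Check the result.* Each new extent has length $15u$. It is therefore disjoint from the other groups and from the other new extents. It contains a point of $R_i$, so it reaches less than halfway across the margins beside $R_i$. A retained extent containing a far node reaches less than halfway across an outer margin of $R_{i+1}$ from outside. Hence the extents are nested or disjoint as required, the new ones are outermost, and none meets $R_i'$.

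   Moving the central flip complements the bits between the two centers. Each new bridge complements the bits of its content a second time. The other contents, the far nodes, and the extents containing far nodes are affected by neither change. So the nodes of $\alpha'$ and the retained piers keep their labels.

   Outside all extents, the bit is now 1 before the new center and 0 after it. The new rightward bridges lie before that center, and the new leftward bridges lie after it. In either case their piers receive 10.

We have obtained a configuration satisfying (S1). No extent and no node of $\alpha'$ meets $R_i'$, which gives (S2) and (S3) up to rank $i$. The rooms of higher rank are unchanged. For them, (S2) holds by the choice of $i$, and (S3) holds because $h\le2K(i+1)$. □

**Proof of Theorem 3:** Let $\mathcal F$ contain the assignments that have a safe configuration. The empty assignment belongs to $\mathcal F$, by taking $\mathcal B=\emptyset$. The family is closed under restriction. By (S2), each member has at most $K$ nodes and avoids $R_0$, so it is a partial solution. Lemma 5 gives the extension property of Definition 3, using the segment of $\beta$. The other assertions follow from Section 5.1 and Lemma 4. □

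### 5.4 Backtracking with Nogoods

A *nogood refutation* is a sequence of partial solutions, called nogoods, that ends with the empty assignment. Each nogood $\alpha$ must be justified as follows. Every segment containing the nodes of $\alpha$ has a further node $j$ such that, for every $b\in L_j$, the assignment $\alpha\cup\{(j,b)\}$ violates a constraint or contains an earlier nogood.

Nogoods may have any size. The rule covers the enforcement of MUSE consistency at every level. It also covers backtracking that branches on nodes and labels and records failed assignments.

**Corollary 3** *There are arbitrarily large unsatisfiable MUSE CSPs of segment width at most three, with $n$ nodes and at most $3n$ labels per node, for which every nogood refutation has length $n^{\Omega(\sqrt{\log n})}$.*

**Proof:** We use a standard random restriction. Take the instance of Theorem 3 and replace each label by $n$ interchangeable copies. Suppose a refutation has fewer than $n^K$ nogoods.

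Independently at each node, keep one random copy of each original label. A nogood with at least $K$ nodes uses only kept copies with probability at most $n^{-K}$. So for some choice no such nogood survives. The kept labels form a copy of the original instance. Let $\mathcal F$ be its consistent family.

The last nogood lies in $\mathcal F$. Let $\alpha$ be the first that does. It has fewer than $K$ nodes, so Definition 3 supplies a segment for it. Let $j$ be the node of that segment named in the justification of $\alpha$. Some extension of $\alpha$ to $j$ lies in $\mathcal F$. This extension violates no constraint, so it contains an earlier nogood. That nogood also lies in $\mathcal F$, a contradiction. Finally, $K=\Omega(\sqrt{\log n})$. □

## 6. Conclusion

If every segment of a MUSE CSP has bounded treewidth, with its path included, then all segments can be solved together in polynomial time. Under the hypotheses of Theorem 2, no other structural class is tractable. Unlike in ordinary CSP, neither a fixed level of consistency nor nogood recording achieves this bound, even at segment width three.

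The function $f(k)$ obtained from logical types is very large, so a practical implementation would need smaller rule sets. We do not know whether some fixed level of consistency decides segment width two. We also do not know whether subtraction can be avoided, which would allow best-path computations over arbitrary scores.
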